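# Constraints Consensus beyond Abstract Optimization: Which Problems Can Be Solved by Exchanging a Few Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints consensus solves abstract (LP-type) programs over anonymous, jointly strongly connected networks, using messages made of boundedly many constraints. We ask which other problems admit such algorithms. We give a complete answer for semialgebraic problems with bases of bounded size, without assuming locality. Either the problem is a possibly nonconvex program in a fixed number of real variables, and boundedly many constraints per message suffice, or messages need a number of bits linear in the number of possible constraints. Along the way we determine the exact optimal message alphabet of every monotone problem on a finite universe. We also solve every semialgebraic program in $d$ variables with $2^{d+1}-3$ constraints per message, even when its bases are unbounded. For example, the smallest enclosing stripe can be computed with $13$ points per message, whereas no bounded number of points suffices for the diameter.

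## I. Introduction

In the constraints consensus algorithm of Notarstefano and Bullo [1], each node owns one constraint, forwards a candidate basis, and re-examines its own constraint forever. The algorithm needs no identifiers and tolerates arbitrarily long interruptions of communication. Two properties of the problem make it work: locality, and a bound on the size of bases. This paper asks whether these properties are what makes bounded messages possible.

An example in [1] prompts the question. There the smallest enclosing stripe is assigned combinatorial dimension $5$, and it is used for line formation. Its bases can in fact be arbitrarily large (see the Appendix), so constraints consensus cannot solve it with bounded messages. The diameter of a point set has the opposite defect: its bases have two elements, but locality fails. We show that the first problem can be solved by exchanging a few points and that the second cannot, and we identify the reason.

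Three lines of earlier work are relevant. The first is distributed LP-type optimization. Abstract programs [2] are closely tied to Helly-type theorems [3]. Constraint exchange has been extended to random convex programs [4], and to mixed-integer and other programs with a finite Helly number [5]; see the survey [6]. Fast algorithms for other communication models are given in [7], [8]. The exact bounded-message methods in this literature rely on small bases, and we know of no converse result for them.

The second is computation in anonymous networks. Indistinguishability arguments go back to Angluin [9], and we use a standard one, the gluing of cycles (compare [10]). Under stronger assumptions on the network, very short messages suffice for general computation [11], [12]. Under joint strong connectivity alone, we show that they do not.

The third supplies our tools. Our algorithm borrows from cylindrical algebraic decomposition [13], its conflict-driven variants [14], [15], [16], and infinitesimal test points [17]. The closest of these is the covering method of [16], which is centralized and stores the intervals it has excluded. Our converse uses the halving argument [18], the minimax-and-sparsification argument of Moran and Yehudayoff [19], and a special case of the Marker–Steinhorn theorem [20]. It is in the spirit of honest definitions in model theory [21]. For graphs, polynomial bounds on the number of maximal independent sets appear in [22].

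The main contribution is a classification (Theorem VI.1). A semialgebraic problem with bounded bases can be solved with boundedly many constraints per message if and only if it is the optimal value of a semialgebraic program in finitely many variables. The optimal message length on a universe of $N$ constraints is $O(\log N)$ bits in that case, and $\Theta(N)$ bits in the worst case otherwise. The classification rests on two results that do not need bounded bases. Theorem IV.1 identifies the smallest possible message alphabet of any monotone problem, and it implies that constraints consensus is optimal for nondegenerate abstract programs. Theorem V.3 solves all semialgebraic programs exactly, in finite time and with bounded memory.

*Paper organization.* Sections II and III define the problems and the network model. Section IV determines the optimal alphabet, Section V presents the algorithm, and Section VI proves the classification. Section VII treats formation control and target localization.

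*Notation.* We write $[n]=\{1,\dots,n\}$, $z_{\le j}=(z_1,\dots,z_j)$ and $z_{<j}=z_{\le j-1}$. Vectors are ordered lexicographically, and $\subset$ allows equality. The *fibre* of $S\subset\mathbb R^j$ over $y\in\mathbb R^{j-1}$ is $S_y=\{t \mid (y,t)\in S\}$. A *semialgebraic family* is a collection $(S_b)$, with $b$ ranging over a semialgebraic set, such that $\{(b,z)\mid z\in S_b\}$ is semialgebraic.

## II. Monotone problems

### A. Problem setup and examples

Let $U$ be a set of possible constraints. A *monotone problem* is a map $\phi$ from the nonempty finite subsets of $U$ to a linearly ordered set, such that $F\subset G$ implies $\phi(F)\le\phi(G)$. A *basis* is a set all of whose nonempty proper subsets have smaller value. The abstract programs of [1] also satisfy *locality*: if $F\subset G$ have the same value, then any constraint that raises the value of $G$ raises that of $F$. We do not assume this.

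For a finite $W\subset U$, a nonempty set $C\subset W$ is *closed in $W$* if $\phi(C\cup\{h\})>\phi(C)$ for all $h\in W\setminus C$. Let $\kappa(W)$ be the number of closed sets. The set $W$ is itself closed. Every nonempty subset of $W$ lies in a closed set of the same value, obtained by adding constraints for as long as this is possible without changing the value.

**Definition II.1.** Let $U\subset\mathbb R^p$ be semialgebraic.

(i) A *semialgebraic $\delta$-problem* has the form $\phi(H)=\max\{g(e)\mid e\in H^\delta\}$, where $g:U^\delta\to\mathbb R$ is semialgebraic.

(ii) A *semialgebraic program in $d$ variables* is a semialgebraic family $(Z_h)_{h\in U}$ of subsets of $\mathbb R^d$. Its feasible set and value are
$$Z(H)=\bigcap_{h\in H}Z_h,\qquad \phi(H)=\inf\{z_1\mid z\in Z(H)\}.$$

Class (i) consists exactly of the real-valued monotone problems whose bases have at most $\delta$ elements and whose restriction to $\delta$-tuples is semialgebraic. In class (ii), the sets $Z_h$ need not be convex, connected or closed.

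**Example II.2.** Let $U=\mathbb R^2$.

(i) The diameter is a $2$-problem, with $g(h,h')=\|h-h'\|$.

(ii) The width of the smallest enclosing stripe is the value of a program in the variables $(w,u,c)$. The point $h=(a,b)$ imposes $|u|\le1$ and $|ua+\sqrt{1-u^2}\,b-c|\le w/2$. □

### B. Tools from real geometry

We use the following standard facts; see [23] for the first two and [24], [25] for the third.

- **(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A first-order statement with parameters in a real closed field holds in that field if and only if it holds in a real closed extension (*transfer*).
- **(F2)** In a semialgebraic family of subsets of the line, the number of connected components is bounded.
- **(F3)** A semialgebraic family has finite VC dimension. Hence, for each $\eta>0$, there is an integer $T$ with the following property. For every finitely supported probability measure $\nu$, some multiset of $T$ points of its support has empirical measure within $\eta$ of $\nu$ on every member of the family.

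The next lemma is a known special case of [20]. We include the short proof.

**Lemma II.3.** *The pointwise limits, along ultrafilters, of members of a semialgebraic family all belong to a single semialgebraic family.*

*Proof.* Membership of $z$ is a fixed Boolean function of finitely many signs $\operatorname{sign}\langle c,v(z)\rangle$. Here $v(z)\in\mathbb R^K$ lists the monomials up to a fixed degree, and $c$ depends on the parameter. It therefore suffices to show that every limit $\sigma(v)=\lim_\alpha\operatorname{sign}\langle c_\alpha,v\rangle$ is the sign of the first nonzero term of a list $\langle c^1,v\rangle,\dots,\langle c^K,v\rangle$, and is zero when all terms vanish.

If $c_\alpha=0$ along the ultrafilter, take all $c^i=0$. Otherwise let $c^1=\lim_\alpha c_\alpha/\|c_\alpha\|$. Then $\sigma=\operatorname{sign}\langle c^1,\cdot\rangle$ off the hyperplane orthogonal to $c^1$. On that hyperplane, apply induction on the dimension to the projections of the $c_\alpha$. ∎

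## III. Network model

A network is a sequence of digraphs $\mathcal G(t)$ on $n$ nodes. It is *jointly strongly connected* if $\bigcup_{\tau\ge t}\mathcal G(\tau)$ is strongly connected for every $t$. Node $i$ owns a constraint $h_i$. Repetitions are allowed, and $H$ denotes the set of constraints present.

Algorithms are deterministic and anonymous, as constraints consensus is. The initial state of a node depends only on its constraint. In each round, a node broadcasts a message determined by its state, and then updates its state from the multiset of messages received. Silence counts as a message. States may be arbitrarily large, so nodes may keep clocks and complete histories.

An algorithm *computes* $\phi$ if, for every $n$, every input and every jointly strongly connected network, all nodes output $\phi(H)$ from some time on. It is a *$k$-constraint algorithm* if there is a finite set $\Lambda$ of labels such that, in every execution, all messages belong to $\Lambda\times H^k$.

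**Lemma III.1.** *Suppose that each node holds an element of a finite linearly ordered set. Suppose that in each round it replaces this element by one at least as large as its own and as all those it receives. On a jointly strongly connected network, the elements are eventually constant and equal.*

*Proof.* Each sequence is nondecreasing, so all are constant after some time. From then on, an edge from $i$ to $j$ forces the element of $j$ to be at least that of $i$. These edges form a strongly connected digraph. ∎

## IV. The optimal message alphabet

**Theorem IV.1 (Optimal alphabet).** *Let $\phi$ be a monotone problem and let $W\subset U$ be finite and nonempty. The smallest message alphabet of an algorithm that computes $\phi$ on inputs from $W$ has exactly $\kappa(W)$ letters.*

*Proof.* For the upper bound, list the closed sets as $C_1,\dots,C_\kappa$ in order of nondecreasing value. Each node stores and broadcasts an index, initially $1$. In each round, node $i$ takes the largest of its own and the received indices. It then advances to the first index $j$, from there on, with $h_i\in C_j$. It outputs $\phi(C_j)$.

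Let $j^*$ be the first index with $H\subset C_{j^*}$. No index ever passes $j^*$, so the update is well defined. By Lemma III.1 the indices reach a common limit $j$, and $H\subset C_j$. Hence $j=j^*$. Since $H$ lies in a closed set of value $\phi(H)$, we have $\phi(C_{j^*})\le\phi(H)$. Monotonicity gives equality.

For the lower bound, suppose that an algorithm uses fewer than $\kappa(W)$ letters. For each closed set $C$, run it on a fixed directed cycle that carries two copies of each element of $C$, and mark one edge of that cycle. In every round, two of the marked edges carry the same letter. Hence there are closed sets $C\ne C'$ whose marked edges $(u,v)$ and $(u',v')$ carry the same letter in infinitely many rounds.

Now run the algorithm on the disjoint union of these two cycles. In each of those rounds, replace the two marked edges by $(u,v')$ and $(u',v)$. This turns the graph into a single directed cycle through all the nodes, so the network is jointly strongly connected.

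By induction on time, every node receives exactly the messages it received in its original cycle. Its output is therefore unchanged, and
$$\phi(C)=\phi(C\cup C')=\phi(C').$$
But one of $C$ and $C'$ is a proper subset of $C\cup C'$ and is closed. This is a contradiction. ∎

**Corollary IV.2.** *A $k$-constraint algorithm for $\phi$ with label set $\Lambda$ can exist only if $\kappa(W)\le|\Lambda|\,|W|^k$ for all finite nonempty $W\subset U$.*

*Proof.* On inputs from $W$, all its messages lie in $\Lambda\times W^k$. ∎

**Remark IV.3 (Optimality of constraints consensus).** Consider an abstract program on $W$ in which singletons have value above $-\infty$ and distinct bases have distinct values. Distinct bases then extend to distinct closed sets, so $\kappa(W)$ is at least the number of bases. Constraints consensus transmits only bases. Therefore no algorithm has a smaller alphabet, even with unlimited local memory. □

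## V. Cylindrical sweep consensus

This section solves an arbitrary semialgebraic program $(Z_h)$ in $d$ variables. The network sweeps $\mathbb R^d$ in lexicographic order. It forgets the constraints that excluded the region already swept, and remembers only the boundary of that region.

In the plane, for example, the sweep climbs a vertical line through overlapping forbidden intervals. As it climbs, it records how far to the right all these overlaps remain valid. When the whole line is covered, the sweep jumps to that abscissa.

### A. Floors, cells and corners

A *floor* is a semialgebraic set $A\subset\mathbb R^j$ whose fibres are downward closed. For two floors in $\mathbb R^j$, define
$$[A\subset A']=\{y\in\mathbb R^{j-1}\mid A_y\subset A'_y\}.$$
Here $\mathbb R^0$ is a single point.

For a semialgebraic $S\subset\mathbb R^j$ and $m\ge1$, define two floors $S_m^-$ and $S_m^+$ as follows. Let $I$ be the $m$th component of $S_y$, counted from below. The fibre of $S_m^-$ over $y$ consists of the points strictly below all of $I$, and the fibre of $S_m^+$ is the downward closure of $I$. Both fibres are empty if there is no $m$th component. By (F1) these sets are semialgebraic, and by construction
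$$S_m^+\setminus S_m^-\subset S. \tag{1}$$

The algorithm handles only *named* sets and floors, which are defined by downward recursion on $j$:

- The named sets in $\mathbb R^d$ are the complements $\mathbb R^d\setminus Z_h$.
- The named floors in $\mathbb R^j$ are $\emptyset$, $\mathbb R^j$, and the floors $S_m^\pm$, where $S\subset\mathbb R^j$ is a named set and $m\le M_j$.
- The named sets in $\mathbb R^{j-1}$ are the sets $[A\subset A']$, where $A$ and $A'$ are named floors in $\mathbb R^j$.

Here $M_j$ bounds the number of components of all fibres of all named sets in $\mathbb R^j$. Such a bound exists by (F2), because, inductively, these sets belong to finitely many semialgebraic families.

Each named object is stored as the expression that builds it. Thus a named floor in $\mathbb R^j$ is stored as at most $2^{d-j}$ constraints and a label from a fixed finite set.

A *cell* $Q$ is a list of named floors $F_j,G_j\subset\mathbb R^j$, for $j\in[d]$. It defines the sets
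$$Q_0=\mathbb R^0,\qquad Q_j=(Q_{j-1}\times\mathbb R)\cap(G_j\setminus F_j).$$

A cell need not have a first point, so we introduce infinitesimals. Let $R_0=\mathbb R$. Let $R_j$ be the real closure of $R_{j-1}(\varepsilon_j)$, where $\varepsilon_j$ is positive and smaller than every positive element of $R_{j-1}$. Semialgebraic sets extend to $R_d$ through their defining formulas. By transfer, this extension preserves inclusions and commutes with the constructions above.

The *corner* $x$ of $Q$ is defined one coordinate at a time. Given $y=x_{<j}\in R_{j-1}^{\,j-1}$, set
$$x_j=\begin{cases}-1/\varepsilon_j&\text{if }(F_j)_y=\emptyset,\\ f&\text{if }(F_j)_y=(-\infty,f),\\ f+\varepsilon_j&\text{if }(F_j)_y=(-\infty,f].\end{cases}$$
The corner is undefined if one of these fibres is the whole line. The endpoint $f$ lies in $R_{j-1}$, so $x_j\in R_j$.

In all three cases $x_j\notin(F_j)_y$. Moreover, every strictly larger downward closed set defined over $R_{j-1}$ contains $x_j$. Downward closed sets are linearly ordered by inclusion, so for every such set $D$ defined over $R_{j-1}$,
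$$x_j\notin D\ \Longrightarrow\ D\subset(F_j)_y. \tag{2}$$

A cell is *sound* for the input $H$ if:

- **(S1)** its corner is defined and lies in $Q_d$; and
- **(S2)** for each $j\in[d]$, no real point $z\in Z(H)$ has $z_{<j}\in Q_{j-1}$ and $z_{\le j}\in F_j$.

We add a symbol $\top$, which is sound when $Z(H)=\emptyset$. We rank cells by their corners, and rank $\top$ above all cells.

### B. The algorithm

> *Cylindrical Sweep Consensus.* Each node holds a cell or $\top$. In each round it (i) broadcasts what it holds, (ii) keeps an item of highest rank among its own and those received, and (iii) pivots until the corner satisfies its own constraint or the item is $\top$. Its output is $\sup F_1$, or $+\infty$ if it holds $\top$.

Ties in rank are broken by any fixed rule. In the pseudo-code, $x$ is the corner of the current cell $Q$.

```
Processor state and message:  a cell Q, or ⊤
Initialization:               F_j := ∅ and G_j := R^j for all j

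function stf(Q, received items)        % executed by node i
1: Q := an item of highest rank among Q and the received items
2: while Q ≠ ⊤ and x ∉ Z_{h_i}:  Q := Pivot(Q, h_i)
3: return Q

function Pivot(Q, h)                   % requires x ∉ Z_h
1: Shrink(d, R^d \ Z_h);  j := d
2: while j ≥ 1 and the fibre of G_j over x_{<j} is the whole line:
3:     Shrink(j−1, [R^j ⊂ G_j]);  j := j−1
4: if j = 0, return ⊤
5: F_j := G_j;  F_l := ∅ for l > j;  G_l := R^l for l ≥ j
6: return Q

procedure Shrink(j, S)                 % modifies Q; requires x_{≤j} ∈ S
1: if j = 0, return
2: y := x_{<j};  m := index of the component of S_y containing x_j
3: A := S_m^+
4: if A_y ⊂ (G_j)_y:  Shrink(j−1, [A ⊂ G_j]);  G_j := A
5: else:              Shrink(j−1, [G_j ⊂ A])
6: Shrink(j−1, [S_m^- ⊂ F_j])
```

Every test concerns boundedly many constraints and can be decided by quantifier elimination. Incoming messages can be compared one at a time, so the memory required does not depend on the in-degree.

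### C. Algorithm analysis

**Lemma V.1.** *Let $Q$ satisfy (S1), and let $S\subset\mathbb R^j$ be a named set containing $x_{\le j}$. Then `Shrink(j,S)` changes only $G_1,\dots,G_j$, preserves (S1), and enlarges none of the sets $Q_l$. It ends with $Q_j\subset S$. In particular, it preserves the corner and soundness.*

*Proof.* We use induction on $j$. For $j=0$, the hypothesis says that $S=\mathbb R^0$, and there is nothing to prove.

Let $j\ge1$. The fibres $A_y$ and $(G_j)_y$ are comparable and both contain $x_j$. So the recursive call in line 4 or line 5 meets its requirement. After that call, the two floors are ordered in the same way over every point of $Q_{j-1}$, and $G_j$ is taken to be the smaller one. Hence the corner stays in the cell, no $Q_l$ grows, and $Q_j\subset S_m^+$.

Next, $x_j\notin(S_m^-)_y$, so (2) gives $(S_m^-)_y\subset(F_j)_y$. Thus the call in line 6 meets its requirement. After it, $S_m^-$ is contained in $F_j$ over all of $Q_{j-1}$. Therefore $Q_j\subset S_m^+\setminus S_m^-$, and (1) gives $Q_j\subset S$.

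Finally, the $F_l$ are unchanged and the $Q_l$ have not grown, so (S2) is preserved. ∎

**Lemma V.2.** *Let $Q$ be a sound cell with corner $x$.*

(i) *Every real point $z\in Z(H)$ satisfies $x\le z$.*

(ii) *If $h\in H$ and $x\notin Z_h$, then `Pivot(Q,h)` is sound and has strictly higher rank than $Q$.*

*Proof.* (i) Suppose that $z<x$, and let $j$ be the first index at which they differ. Then $z_{<j}=x_{<j}\in Q_{j-1}$ and $x_j\notin(-\infty,z_j]$. By (2), $z_{\le j}\in F_j$. This contradicts (S2).

(ii) By Lemma V.1, the cell remains sound through lines 1–3. We claim that, whenever line 2 is reached,
$$\text{no } z\in Z(H)\text{ has } z_{\le j}\in Q_j. \tag{3}$$
For $j=d$ this holds because $Q_d\subset\mathbb R^d\setminus Z_h$. For any $j\ge1$, statement (3) and (S2) together give
$$\text{no } z\in Z(H)\text{ has } z_{<j}\in Q_{j-1}\text{ and } z_{\le j}\in G_j. \tag{4}$$
If line 3 is executed, then afterwards $G_j$ has full fibres over all of $Q_{j-1}$. So (4) yields (3) for $j-1$, and the claim follows.

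If the loop ends with $j=0$, then (3) says that $Z(H)=\emptyset$, so $\top$ is sound.

Otherwise line 5 is executed. Condition (S2) is unchanged at indices below $j$. At index $j$ it is (4), and above $j$ it is vacuous. The new corner $x'$ has $x'_{<j}=x_{<j}$. It is defined, because the fibre of the new $F_j$ over $x_{<j}$ is not the whole line and the later floors are empty. It lies in the new cell, because $G_l=\mathbb R^l$ for $l\ge j$.

Finally, the fibre of the new $F_j$ is downward closed, contains $x_j$, and does not contain $x'_j$. Hence $x'_j>x_j$. ∎

**Theorem V.3 (Correctness of cylindrical sweep consensus).** *For every semialgebraic program in $d$ variables, the following statements hold.*

(i) *Each message, and each node's state apart from its own constraint, consists of at most $2^{d+1}-3$ constraints and a label from a fixed finite set.*

(ii) *On every jointly strongly connected network, the algorithm computes $\phi$. If $Z(H)$ has a lexicographically smallest point, then every corner eventually equals that point.*

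(iii) *On a fixed strongly connected digraph $\mathcal G$, the outputs are final after $O(\operatorname{diam}(\mathcal G)\,n^{2^d-1})$ rounds. The constant depends only on the family $(Z_h)$.*

*Proof.* (i) The floors $F_1,\dots,F_d$ involve at most $\sum_j2^{d-j}=2^d-1$ constraints. Outside `Pivot` we always have $G_d=\mathbb R^d$. The floors $G_1,\dots,G_{d-1}$ involve at most $2^d-2$ further constraints.

(ii) The initial cell is sound, so by Lemma V.2 every item ever held is sound. The corner is determined by $F_1,\dots,F_d$, so there are only $O(n^{2^d-1})$ possible ranks. Hence the loop in `stf` terminates. By Lemma III.1, the ranks reach a common limit. If this limit is $\top$, soundness gives $Z(H)=\emptyset$, and the output is correct.

Otherwise the limit is a corner $x$ that satisfies every constraint. It lies in the extension of $Z(H)$, so $Z(H)\ne\emptyset$ by transfer. By Lemma V.2, $x\le z$ for all real $z\in Z(H)$. If $Z(H)$ has a smallest point $z^*$, transfer also gives $z^*\le x$, and so $x=z^*$.

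In all cases, transfer shows that every real lower bound for $z_1$ on $Z(H)$ is at most $x_1$. If $x_1=-1/\varepsilon_1$, there is no such bound, and $\phi(H)=-\infty=\sup F_1$. If $x_1$ is $f$ or $f+\varepsilon_1$, then $f$ is a lower bound and no larger real number is one. Thus $\phi(H)=f=\sup F_1$.

(iii) Suppose that the highest rank in the network does not increase during $\operatorname{diam}(\mathcal G)$ consecutive rounds. Then all nodes reach that rank, and it is either $\top$ or a corner that they all accept. The ranks never change again. The bound now follows from the number of possible ranks. ∎

**Remark V.4 (Dependence on $d$).** At least $d$ constraints per message are needed to find the minimizer. Take the $dm$ constraints "$z\in\mathbb R_{\ge0}^d$ and $z_l\ge a$", for $l\in[d]$ and $a\in[m]$. Let the value be the lexicographic minimizer. There are $(m+1)^d-1$ closed sets, so Corollary IV.2 gives $k\ge d$ as $m\to\infty$. □

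## VI. Classification of problems with bounded bases

Let $\beta(N)$ be the largest value of $\ln\kappa(W)$ over nonempty sets $W\subset U$ with at most $N$ elements. By Theorem IV.1, $\beta(N)/\ln2$ is the optimal message length in bits for the worst such universe, up to rounding.

**Theorem VI.1 (Classification).** *For a semialgebraic $\delta$-problem $\phi$, the following statements are equivalent.*

(i) *For some $k$, a $k$-constraint algorithm computes $\phi$.*

(ii) *For some integer $s\ge1$, we have $\beta(\delta s)\le s/(3\delta^2)$.*

(iii) *The problem $\phi$ is the value of a semialgebraic program in finitely many variables.*

*If these statements hold, then $\beta(N)=O(\log N)$. If they fail, then $\beta(N)=\Theta(N)$.*

*Proof.* Theorem V.3 shows that (iii) implies (i). By Corollary IV.2, (i) implies $\beta(N)=O(\log N)$, and hence (ii). If (ii) fails, then
$$\frac{\lfloor N/\delta\rfloor}{3\delta^2}\le\beta(N)\le N\ln2 .$$
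It remains to prove that (ii) implies (iii).

Fix $s$ as in (ii). Let $H\subset U$ be finite and nonempty, and put $t=\phi(H)$. A *conflict* is a tuple $e\in U^\delta$ with $g(e)>t$. A set $I\subset U$ is *free* if $I^\delta$ contains no conflict. In particular, $H$ is free. We shall enclose $H$ in a free set taken from a semialgebraic family that depends on neither $H$ nor $t$.

The plan is to delete one entry from every conflict, without deleting any element of $H$. Call an index $i\in[\delta]$ *wrong* for a conflict $e$ if $e_i\in H$. A *rule* is a map $U^\delta\to[\delta]$. We construct a rule of bounded complexity that is wrong on no conflict. The proof has four steps.

*First, we make few wrong guesses on any list of $s$ conflicts.* Let $e^1,\dots,e^s$ be conflicts, and let $W$ be the set of their entries. Let $\mathcal C_1$ be the collection of maximal free subsets of $W$. A nonempty maximal free subset has value at most $t$, and adding any further element of $W$ raises its value above $t$. It is therefore closed in $W$. If the empty set is maximal, it is the only member of $\mathcal C_1$. In either case $|\mathcal C_1|\le\kappa(W)$.

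For $l\le s+1$, let $\mathcal C_l$ consist of those members of $\mathcal C_1$ that contain every entry of $e^1,\dots,e^{l-1}$ lying in $H$. Since $H\cap W$ is free, $\mathcal C_{s+1}$ is nonempty.

For $l\le s$, let each $C\in\mathcal C_l$ vote for the least $i$ with $e^l_i\notin C$. Such an index exists because $C$ is free. Our $l$th *guess* is the least index that receives the most votes.

If this guess is wrong, none of its voters belongs to $\mathcal C_{l+1}$, and so $|\mathcal C_{l+1}|\le(1-1/\delta)|\mathcal C_l|$. The number of wrong guesses is therefore at most
$$\delta\ln\kappa(W)\le\delta\,\beta(\delta s)\le \frac{s}{3\delta}. \tag{5}$$

*Second, we turn the guesses into rules.* Fix $l$ and the conflicts $e^j$ with $j\ne l$. The $l$th guess is then a function of $e^l$. Extend it by the value $1$ wherever it is undefined, and call the result an *elementary rule*.

An elementary rule is specified by $t$, by $l$, by the $s-1$ fixed conflicts, and by a record of which entries of $e^1,\dots,e^{l-1}$ lie in $H$. Given the discrete part of these data, its value depends only on two things: the equalities among the $\delta s$ entries, and which $\delta$-tuples of these entries have $g>t$. Hence the elementary rules, for all $H$ and $t$, belong to a single parametrized collection $(r_b)$ for which the relation $r_b(e)=i$ is semialgebraic in $(b,e)$.

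Let $E$ be a nonempty finite set of conflicts, and let $\mu$ be a probability measure on $E$. Draw $e^1,\dots,e^s$ independently from $\mu$. By (5), there is an $l$ for which the $l$th guess is wrong with probability at most $1/(3\delta)$. By averaging, the same bound holds for some fixed choice of the $e^j$ with $j\neq l$. So some elementary rule with data from $E$ is wrong with $\mu$-probability at most $1/(3\delta)$.

*Third, we combine boundedly many elementary rules.* There are finitely many elementary rules with data from $E$. By the minimax theorem, there is a probability measure $\nu$ on their parameters such that, for every $e\in E$, a rule drawn from $\nu$ is wrong on $e$ with probability at most $1/(3\delta)$.

The sets $\{b\mid r_b(e)\in J\}$, for $e\in U^\delta$ and $J\subset[\delta]$, form a semialgebraic family. Apply (F3) to it with $\eta=1/(3\delta)$. We obtain $T$ elementary rules such that, on each $e\in E$, at most $2T/(3\delta)$ of them are wrong. The number $T$ does not depend on $H$, $t$ or $E$.

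Let $\gamma_E(e)$ be the least index chosen by the largest number of these $T$ rules. It is chosen by at least $T/\delta$ of them, and $T/\delta>2T/(3\delta)$. Hence $\gamma_E$ is wrong on no member of $E$. Its level sets belong to a semialgebraic family that does not depend on $H$, $t$ or $E$.

*Fourth, we treat all conflicts at once.* If there are no conflicts, let $\gamma$ be the constant rule $1$. Otherwise, take an ultrafilter on the nonempty finite sets of conflicts that contains $\{E\mid e\in E\}$ for every conflict $e$. One exists because these collections have the finite intersection property. Let $\gamma$ be the pointwise limit of the rules $\gamma_E$ along it.

Then $\gamma$ is wrong on no conflict. By Lemma II.3, its level sets belong to a semialgebraic family that does not depend on $H$ or $t$. Define
$$I=U\setminus\{e_{\gamma(e)}\mid e\text{ is a conflict}\}.$$
The set $I$ contains $H$, because $\gamma$ is never wrong. It is free, because every conflict has lost an entry. By (F1), it belongs to a semialgebraic family $(I_a)$ that does not depend on $H$ or $t$.

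To finish, consider the semialgebraic program in the variables $(\tau,a)$ given by
$$Z_h=\{(\tau,a)\mid h\in I_a\ \text{ and }\ g(e)\le\tau\text{ for all }e\in I_a^{\,\delta}\}.$$
If $(\tau,a)$ is feasible for $H$, then $H\subset I_a$, and so $\phi(H)\le\tau$. The construction above provides a feasible point with $\tau=\phi(H)$. The value of this program is therefore $\phi$. ∎

**Remark VI.2 (Scope).** The lower bounds use determinism, anonymity with repeated constraints, and the absence of any bound on communication delays. They make no claim about randomized algorithms, unique identifiers or fixed graphs. The equivalence is proved only for problems with bounded bases, whereas Theorems IV.1 and V.3 need no such assumption. □

## VII. Applications to formation control and target localization

Formation control in [1] begins with agreement on an optimal shape, and target localization with agreement on a bounding box. The results above apply to both steps.

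**Proposition VII.1.** *On jointly strongly connected networks, the following statements hold.*

(i) *A smallest stripe enclosing a planar point set, and hence a target line for minimum-time line formation, can be computed with $13$ points per message. No general position is needed.*

(ii) *The infimum of the widths of enclosing annuli can be computed with $29$ points per message.*

(iii) *If each sensor confines a static planar target to an annulus, each side of the exact bounding box of the intersection can be computed with $5$ measurements per message.*

(iv) *No $k$-constraint algorithm computes the Euclidean diameter of a planar point set, for any $k$. For each $m\geq 2$, there is a universe of $2m$ points on which messages need $m$ bits.*

*Proof.* For (i), apply Theorem V.3 with $d=3$ to Example II.2. The feasible set is closed, nonempty, and has $w\ge0$, and its part with $w$ below any given bound is compact. So it has a lexicographically smallest point.

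For (ii), use the four variables $(w,r,c_1,c_2)$ and the constraints $r\ge0$ and $\big|\|h-c\|-r\big|\le w/2$. For (iii), take $d=2$ and run one instance for each of the four axis directions.

For (iv), let $W$ be the vertex set of a regular $2m$-gon on the unit circle. A set containing exactly one vertex from each antipodal pair has diameter less than $2$. Adding any other vertex raises its diameter to $2$. Thus $\kappa(W)\ge2^m$, and Theorem IV.1 and Corollary IV.2 apply. ∎

By Theorem VI.1, part (iv) also shows that the Euclidean diameter is not the value of any semialgebraic program in finitely many variables.

## VIII. Conclusions

Small bases are neither necessary nor sufficient for consensus with bounded messages. On a finite universe, the cost of a monotone problem is exactly its number of closed sets. Among semialgebraic problems with bounded bases, those solvable by exchanging a few constraints are exactly the programs with a fixed number of variables, whether or not they are convex.

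Two questions remain open. The optimal number of constraints per message needed to find the minimizer of a program in $d$ variables lies between $d$ and $2^{d+1}-3$, and we do not know whether it is polynomial in $d$. We also do not know how to classify problems that have unbounded bases or are not semialgebraic.

## Appendix: The smallest enclosing stripe has unbounded bases

The following example is classical in the theory of line transversals; see the survey [26]. We record it because Section II and the Appendix of the arXiv version of [1] assign combinatorial dimension $5$ to this problem.

Let $n\ge5$ be odd, and take the vertices of a regular $n$-gon on the unit circle. A smallest enclosing stripe has one side along an edge, so its width is $1+\cos(\pi/n)$.

Delete a vertex $v$. The remaining vertices lie between the line through the two neighbors of $v$ and the line through the edge opposite $v$. This stripe has width $\cos(2\pi/n)+\cos(\pi/n)$, which is strictly smaller. Hence the $n$ vertices form a basis.

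Width depends continuously on the points, so these finitely many strict inequalities survive a small perturbation into general position. Bases of every odd size $n\ge5$ therefore occur, even for generic inputs.
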